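\documentclass[11pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{On the Regularity of Riemannian Metrics Needed for the Continuity of Geodesically Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brunel and Pansu recently gave a complete proof that, for a smooth Riemannian metric, geodesically convex functions are locally Lipschitz in the interior of their domain. We determine how much regularity this requires, in every dimension $n\geq 2$. For each concave modulus of continuity $\omega$ weaker than Lipschitz, we construct a complete $C^{1,\omega}$ metric on $\R^n$ with a real-valued function that is convex along all minimizing geodesics and unbounded on every nonempty open set. On the other hand, the theorem remains true when the second derivatives of the metric lie locally in the Lorentz space $L^{n,1}$, and this condition is optimal among rearrangement invariant spaces. In particular, it holds for all continuous $W^{2,p}_{\loc}$ metrics if and only if $p>n$.
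\end{abstract}

\section{Introduction}

A convex function on $\R^n$ is bounded above on a simplex by its values at the vertices, and this is why it is locally Lipschitz in the interior of its domain \cite[Section 10]{Rock}. The Riemannian version of this fact goes back to Udri\c{s}te \cite{Udr}. Brunel and Pansu \cite{BP} noticed that the local upper bound was missing from his proof, and they supplied it by covering a neighborhood of any point with a simplex made of iterated geodesics. Their argument needs geodesics to be locally unique and to depend smoothly on their extremities, and they ask what remains true in less regular spaces. In this note, we keep the manifold, lower the regularity of the metric tensor, and find where their theorem stops.

We obtain two sharp thresholds, in every dimension $n\geq 2$. If regularity is measured by the modulus of continuity of the first derivatives of the metric, the threshold is $C^{1,1}$. If it is measured by the integrability of the second derivatives, the threshold is the Lorentz space $L^{n,1}$. Below either threshold, there are metrics arbitrarily close to the Euclidean one for which the three conclusions of \cite[Section 2]{BP} all fail: finite sets have convex hulls with empty interior, and a finite convex function can be nowhere continuous, hence nowhere differentiable.

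For $C^{1,1}$ metrics, totally normal neighborhoods are known to exist \cite{KSS,Min}. Hartman and Wintner \cite{HW} showed that for the metric $\diff x^2+(1-|x|^\lambda)\diff y^2$, $1<\lambda<2$, no segment of the $y$-axis is minimizing and minimizers are not locally unique (see also \cite[Example 2.1]{SS}). This alone does not produce discontinuous convex functions: for $\lambda>3/2$, their metric is covered by our positive result. Our examples have points through which no minimizer passes, in any direction. Zamfirescu \cite{Zam} proved that most points of most convex surfaces are of this kind, and we borrow his Baire category scheme. His theorem gives no differentiability of the metric tensor, and our task is to create such points with as little loss of regularity as possible. The positive result combines the iterated barycenters of \cite{BP} with Steinhaus' argument on sets of positive measure \cite{Steinhaus}, and with the idea of integrating a maximal function along trajectories, as in Crippa and De Lellis \cite{CDL}.

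\section{Main results}

Let $M$ be a connected smooth manifold of dimension $n\geq 2$, without boundary, equipped with a continuous Riemannian metric $g$ and its length distance. As in \cite{BP}, a \textit{geodesic} is always a minimizing path $\gamma:[0,1]\to M$ with constant speed. A set is geodesically convex if it contains every geodesic between two of its points, and the convex hull of a set is the smallest geodesically convex set containing it. A function $f:M\to\R\cup\{\infty\}$ is geodesically convex if $f(\gamma(t))\leq(1-t)f(\gamma(0))+tf(\gamma(1))$ for every geodesic $\gamma$ and every $t\in(0,1)$. Its sublevel sets are then geodesically convex. Its domain is $f^{-1}(\R)$.

We write $\nabla$ for derivatives in coordinates and $|S|$ for the Lebesgue measure of $S\subseteq\R^n$. A \textit{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. As $t\to0$, the ratio $\omega(t)/t$ either stays bounded or tends to infinity. A metric is $C^{1,\omega}$ if, locally, $|\nabla g(y)-\nabla g(z)|\leq C\omega(|y-z|)$.

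A \textit{rearrangement invariant space} is a Banach space $X$, continuously included in $L^1_{\loc}(\R^n)$, with the following property: if $k\in X$ and $l$ is a measurable function with $|\{|l|>s\}|\leq|\{|k|>s\}|$ for all $s>0$, then $l\in X$ and $\|l\|_X\leq\|k\|_X$. If $X\neq\{0\}$, it contains all bounded measurable functions with compact support. The Lorentz space $L^{n,1}$ is defined by
$$\|k\|_{n,1}=\int_0^\infty|\{|k|>s\}|^{1/n}\diff s<\infty.$$
One has $L^p_{\loc}\subsetneq L^{n,1}_{\loc}\subsetneq L^n_{\loc}$ for all $p>n$.

For a bounded $C^1$ function $u$ on $\R^n$, let $g_u=e^{2u}|\diff z|^2$. This is a complete metric. We set $\|u\|_{C^1}=\sup|u|+\sup|\nabla u|$. Our examples are given by the following theorem.

\begin{theorem}\label{thm:examples}
Let $n\geq2$ and let $\mathcal E$ be the closure of $C_c^\infty(\R^n)$ for one of the following norms:
\begin{enumerate}[(a)]
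\item $\|u\|_{C^1}+\sup_{y\neq z}|\nabla u(y)-\nabla u(z)|/\omega(|y-z|)$, where $\omega$ is a modulus such that $\omega(t)/t\to\infty$ as $t\to0$;
\item $\|u\|_{C^1}+\|\,|\nabla^2u|\,\|_X$, where $X$ is a rearrangement invariant space that is not contained in $L^{n,1}_{\loc}$.
\end{enumerate}
Then, for all $u$ in a dense $G_\delta$ subset of $\mathcal E$, there is a geodesically convex function $f:(\R^n,g_u)\to[0,\infty)$ that is unbounded on every nonempty open set. Moreover, the convex hull of every countable subset of $(\R^n,g_u)$ is meager.
\end{theorem}

For instance, take $\omega(t)=t\log(1/t)$ for small $t$. The resulting metrics are $C^{1,\alpha}$ for every $\alpha<1$, and by Osgood's criterion the initial value problem for their geodesic equation even has unique solutions.

Both cases of Theorem~\ref{thm:examples} are optimal, because of the next result, which we prove in Section~\ref{sec:positive}.

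\begin{theorem}\label{thm:positive}
Assume that the distributional second derivatives of $g$, in local charts, belong to $L^{n,1}_{\loc}$. Then every point of $M$ has a neighborhood contained in the convex hull of $n+1$ points, which can be chosen arbitrarily close to it. Every geodesically convex function on $M$ is locally Lipschitz in the interior of its domain.
\end{theorem}

In order to prove Theorem~\ref{thm:examples}, we force geodesics to avoid prescribed points.

\begin{definition}
Let $r>0$. A point is $r$-blocked if it is not the midpoint of any geodesic of length $2r$. It is an endpoint if it is $1/j$-blocked for all integers $j\geq1$, that is, if it is interior to no nonconstant geodesic.
\end{definition}

The construction rests on the following lemma.

\begin{lemma}\label{lem:block}
Let $u\in C_c^\infty(\R^n)$, $x\in\R^n$ and $r>0$. For each of the norms (a) and (b), there are functions $\psi\in C_c^\infty(\R^n)$ of arbitrarily small norm such that $x$ is $r$-blocked for $g_{u+\psi}$.
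\end{lemma}

\begin{proof}
Multiply $g_u$ by a large constant, call the result $g$, and rescale $r$ accordingly. Let $\rho$ be the $g$-distance to $x$. We may then assume that $r\geq10$, that the injectivity radius at $x$ exceeds $6$, and that
\begin{equation}\label{eq:hess}
\Hess_g\rho\,(V,V)\geq\frac1{2\rho}\qquad\text{on }\{0<\rho\leq5\}
\end{equation}
for all unit vectors $V$ orthogonal to the radial direction. In polar normal coordinates $(\rho,\theta)$, with $\theta\in S^{n-1}$, we have $g=\diff\rho^2+g_\rho$. For $1\leq\rho\leq5$, the metrics $g_\rho$ are uniformly comparable to the round metric. In this proof, $C$ denotes constants that may depend on $g$, $x$ and the norm, but not on the parameters $A,N,\kappa,J$ introduced below.

We will choose $\psi$ with $0\leq\psi\leq1/2$, so that $1+\psi\leq e^\psi\leq1+2\psi$. Let $\tilde g=e^{2\psi}g$ and let $\tilde d$ be its distance. Points with $\rho\leq5$ are at $\tilde g$-distance less than $10$ from $x$. Hence, if $x$ is the midpoint of a $\tilde g$-geodesic of length $2r$, both halves of this geodesic reach $\{\rho=5\}$. Since $\tilde g$ is smooth, they leave $x$ in opposite directions. We show that this can be prevented.

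\medskip
\noindent\textit{Case (a).} We surround $x$ with narrow radial valleys and ridges, so that each valley is antipodal to a ridge. Let $A\geq1$ and let $N$ be an odd positive integer with $N^2\geq4A$. Let $\varphi(\theta)=\arccos\theta_1\in[0,\pi]$. Fix a smooth function $\chi:\R\to[0,1]$, supported in $(1,4)$ and equal to $1$ on $[2,3]$, and set
$$\psi(\rho,\theta)=AN^{-2}\chi(\rho)\big(1-\cos N\varphi(\theta)\big).$$
The function $\cos N\varphi(\theta)$ is the Chebyshev polynomial of degree $N$ in $\theta_1$. On each great circle, it is a trigonometric polynomial of degree at most $N$, bounded by $1$. By Bernstein's inequality, its gradient and Hessian on the sphere are bounded by $N$ and $N^2$. Thus $\psi$ is smooth, $\|\psi\|_{C^1}\leq CA/N$ and $|\nabla^2\psi|\leq CA$. Since $\omega$ is concave and nondecreasing,
$$|\nabla\psi(y)-\nabla\psi(z)|\leq CA\min\big(|y-z|,1/N\big)\leq\frac{CA}{N\omega(1/N)}\,\omega(|y-z|).$$
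For fixed $A$, the norm of $\psi$ therefore tends to $0$ as $N\to\infty$.

Let $Z=\{\theta:\cos N\varphi(\theta)=1\}$ and let $\delta(\theta)$ be the spherical distance from $\theta$ to $Z$. Because $N$ is odd, $\delta(\theta)$ is the distance from $\varphi(\theta)$ to $(2\pi/N)\mathbb Z$, and
\begin{equation}\label{eq:antipode}
\delta(\theta)+\delta(-\theta)=\pi/N.
\end{equation}
Moreover, $\cos N\varphi=\cos N\delta$ and $0\leq N\delta\leq\pi$, which gives
\begin{equation}\label{eq:valley}
\tfrac15A\chi(\rho)\delta(\theta)^2\leq\psi(\rho,\theta)\leq\tfrac12A\delta(\theta)^2.
\end{equation}
Let $\gamma$ be a $\tilde g$-geodesic that leaves $x$ in the direction $\theta_0$ and ends when it first reaches $\{\rho=5\}$, at a point $y$. We claim that
\begin{equation}\label{eq:claim}
\delta(\theta_0)\leq CA^{-1/4}N^{-1}.
\end{equation}

First, $\gamma$ comes close to the bottom of a valley. Indeed, one can join $x$ to $y$ by following a ray with direction in $Z$ up to $\rho=4$, and then turning at constant angular speed, at most $\pi/N$, while $\rho$ goes from $4$ to $5$. Since $\psi$ vanishes along this path, $\tilde d(x,y)\leq5+CN^{-2}$. On the other hand, the $\tilde g$-length of $\gamma$ is at least $5+\int_\gamma\psi$, the integral being taken with respect to $g$-arclength. The part of $\gamma$ in $\{2\leq\rho\leq3\}$ has $g$-length at least $1$. By \eqref{eq:valley}, it contains a point $y'=(\rho',\theta')$ such that $\delta'=\delta(\theta')$ satisfies
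\begin{equation}\label{eq:bottom}
A\delta'^2\leq CN^{-2}.
\end{equation}

Next, we bound $\tilde d(x,y')$. Let $\ell=A^{-1/2}\leq1$. Follow a ray whose direction is a point of $Z$ nearest to $\theta'$, up to $\rho=\rho'-\ell$, and then turn toward $\theta'$ at angular speed $\delta'/\ell$. On the second piece, $\delta\leq\delta'$. By \eqref{eq:valley} and \eqref{eq:bottom},
\begin{equation}\label{eq:excess}
\tilde d(x,y')\leq\rho'-\ell+\ell(1+A\delta'^2)(1+C\delta'^2/\ell^2)\leq\rho'+CA^{-1/2}N^{-2}.
\end{equation}

Finally, $\psi=0$ on $\{\rho\leq1\}$, so $\gamma$ is radial until it reaches $(1,\theta_0)$. Being minimizing, it never returns to $\{\rho<1\}$. Parametrize its part between $(1,\theta_0)$ and $y'$ by $g$-arclength, on an interval $[0,T]$. There, $1\leq\rho\leq5$, so the round norm of $\dot\theta$ satisfies $|\dot\theta|^2\leq C(1-\dot\rho^2)\leq2C(1-\dot\rho)$. By \eqref{eq:excess},
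$$\int_0^T(1-\dot\rho)\diff t=1+T-\rho'\leq\tilde d(x,y')-\rho'\leq CA^{-1/2}N^{-2}.$$
In particular $T\leq C$, and the Cauchy--Schwarz inequality shows that the spherical distance from $\theta_0$ to $\theta'$ is at most $CA^{-1/4}N^{-1}$. Together with \eqref{eq:bottom}, this proves \eqref{eq:claim}.

Now fix $A$ so large that \eqref{eq:claim} yields $\delta(\theta_0)<\pi/(2N)$. By \eqref{eq:antipode}, this cannot hold for two opposite directions. Hence $x$ is $r$-blocked, for all large odd $N$.

\medskip
\noindent\textit{Case (b).} Here, we place $x$ on top of a small hill. The space $X$ contains a compactly supported function that is not in $L^{n,1}$. Its symmetric decreasing rearrangement $k(|z|)$ is also in $X$. The function $k$ is nonnegative, nonincreasing and finite on $(0,\infty)$, and it has bounded support. Since $\|k(|\cdot|)\|_{n,1}$ is a constant multiple of $\int_0^\infty k$, this integral diverges at $0$. Choose $L$ such that $|z-x|\leq L\rho(z)$ for all $z$, and let
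$$c_j=\min\big(1,\,2^{-j}k(L2^{-j})\big),\qquad j\geq0.$$
We have $\sum_j2^{-j}k(L2^{-j})\geq L^{-1}\int_0^{2L}k=\infty$, hence $\sum_jc_j=\infty$. Fix a nonzero smooth function $\beta:\R\to[0,1]$ supported in $(1/2,1)$. For $0<\kappa\leq1/2$ and $J\geq0$, set
$$a(t)=\kappa\sum_{j=0}^Jc_j\beta(2^jt),\qquad\psi(z)=\int_{\rho(z)}^\infty a(t)\diff t.$$
The function $\psi$ is constant near $x$ and vanishes on $\{\rho\geq1\}$, so it is smooth. The terms of $a$ have disjoint supports, so $0\leq\psi\leq\kappa$ and $|\nabla\psi|\leq C\kappa$. Where $2^{-j-1}\leq\rho\leq2^{-j}$, the bound $|\nabla^2\rho|\leq C/\rho$ gives
$$|\nabla^2\psi(z)|\leq C\big(|a'(\rho)|+a(\rho)/\rho\big)\leq C\kappa\,2^jc_j\leq C\kappa\,k(|z-x|).$$
Thus the norm of $\psi$ is at most $C\kappa$, independently of $J$.

Since $\psi$ depends on $\rho$ only, the radial segments issued from $x$ still minimize $\tilde g$-length. By uniqueness for the geodesic equation, a $\tilde g$-geodesic of length $2r$ with midpoint $x$ would therefore contain a diameter $\sigma(t)=\exp_x(t\theta)$, $|t|\leq5$, where $\exp$ refers to $g$. Let $V$ be a $g$-parallel unit field along $\sigma$, orthogonal to $\dot\sigma$. Fix a smooth function $\xi$ with $\xi(\pm5)=0$ and $\xi=1$ on $[-1,1]$. Let $\Lambda(s)$ be the $\tilde g$-length of $t\mapsto\exp_{\sigma(t)}(s\xi(t)V(t))$. Since $\diff\psi(V)=0$, we have $\Lambda'(0)=0$ and
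$$\Lambda''(0)=\int_{-5}^5e^{\psi}\Big(\xi'^2-\xi^2\sec_g(\dot\sigma,V)+\xi^2\Hess_g\psi\,(V,V)\Big)\diff t,$$
where $\sec_g$ is the sectional curvature. By \eqref{eq:hess}, $\Hess_g\psi\,(V,V)\leq-a(|t|)/(2|t|)$. Hence
$$\Lambda''(0)\leq C-\int_0^1\frac{a(t)}t\diff t=C-\kappa\Big(\int_{1/2}^1\frac{\beta(t)}t\diff t\Big)\sum_{j=0}^Jc_j.$$
For any fixed $\kappa$, this is negative when $J$ is large, uniformly in $\theta$. Then no diameter is minimizing, and $x$ is $r$-blocked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
For $u\in\mathcal E$, let $d_u$ be the distance of $g_u$. It is bi-Lipschitz equivalent to the Euclidean distance, so any two points are joined by a geodesic. Hence $x$ fails to be $r$-blocked if and only if there are $y,z$ with $d_u(x,y)=d_u(x,z)=r$ and $d_u(y,z)=2r$. If $u_j\to u$ uniformly, then $d_{u_j}\to d_u$ locally uniformly. By compactness, it follows that
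$$O_r=\{(u,x)\in\mathcal E\times\R^n:\ x\text{ is $r$-blocked for }g_u\}$$
is open.

Let $(x_i)_{i\geq1}$ be a dense sequence of distinct points of $\R^n$. Each set $\{u:(u,x_i)\in O_{1/j}\}$ is open in $\mathcal E$, and it is dense by Lemma~\ref{lem:block}. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. Fix $u$ in this intersection. The set of endpoints of $g_u$ is $D=\bigcap_j\{x:(u,x)\in O_{1/j}\}$, which is a $G_\delta$ containing all the $x_i$.

Set $f(x_i)=i$, and $f=0$ elsewhere. This function is nonnegative and vanishes at all interior points of nonconstant geodesics, so it is geodesically convex. It is unbounded on every nonempty open set. Finally, for any $F\subseteq\R^n$, the set $F\cup(\R^n\setminus D)$ is geodesically convex, and it is meager if $F$ is countable.
\end{proof}

Putting Theorems~\ref{thm:examples} and~\ref{thm:positive} together, we obtain the announced thresholds. Say that a metric has property (P) if all its geodesically convex functions are continuous in the interior of their domain.

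\begin{corollary}
Let $n\geq2$, let $\omega$ be a modulus, $X$ a rearrangement invariant space and $1\leq p\leq\infty$. On $\R^n$, property (P) holds
\begin{enumerate}[(i)]
\item for all $C^{1,\omega}$ metrics if and only if $\omega(t)=O(t)$ as $t\to0$;
\item for all $C^1$ metrics with second derivatives locally in $X$ if and only if $X\subseteq L^{n,1}_{\loc}$;
\item for all continuous $W^{2,p}_{\loc}$ metrics if and only if $p>n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each of the three conditions implies that $\nabla^2g\in L^{n,1}_{\loc}$, so Theorem~\ref{thm:positive} applies. Conversely, $g_u$ is $C^{1,\omega}$ in case (a) of Theorem~\ref{thm:examples}, and its second derivatives are locally in $X$ in case (b). For $p\leq n$, take $X=L^n$.
\end{proof}

\section{Beyond locally unique geodesics}\label{sec:positive}

We now prove Theorem~\ref{thm:positive}. Its assumption implies that $g$ is $C^1$, by Stein's theorem that a function with gradient in $L^{n,1}_{\loc}$ is continuous \cite{Stein}. However, the example of Hartman and Wintner shows that totally normal neighborhoods need not exist. We will see instead that, from \textit{every} point, \textit{most} directions carry a geodesic that behaves as in the smooth case.

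In this section, $B(x,s)$ is a closed Euclidean ball, $B_s=B(0,s)$, and $C$ denotes constants that depend only on $n$. The number $\eps>0$ is small enough, depending only on $n$. We start by choosing a chart. Pointwise inequalities such as \eqref{eq:B} and \eqref{eq:C} below are classical \cite{CZ,Haj}.

\begin{lemma}\label{lem:chart}
Let $U$ be a neighborhood of $x_0\in M$. There is a chart that identifies a neighborhood of $x_0$ in $U$ with $B_{100}$, and $x_0$ with $0$, in which a constant multiple of $g$ extends to a $C^1$ metric $G$ on $\R^n$ with the following property. For some lower semicontinuous $h:\R^n\to[0,\infty]$ and all $y\neq z$,
\begin{gather}
|G(z)-I|\leq\eps,\qquad|\nabla G(z)|\leq\eps,\qquad\int_{\R^n}h(\zeta)|\zeta-z|^{1-n}\diff\zeta\leq\eps^2,\label{eq:A}\\
|\nabla G(y)-\nabla G(z)|\leq\big(h(y)+h(z)\big)|y-z|,\label{eq:B}\\
|G(y)-G(z)-\nabla G(z)(y-z)|\leq h(z)|y-z|^2.\label{eq:C}
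\end{gather}
\end{lemma}

\begin{proof}
Take a chart with $x_0=0$ and $g(0)=I$. Let $G=I+\chi(g-I)$, where $\chi$ is a cutoff equal to $1$ near $0$, with support so small that $|G-I|\leq\eps$. Then $\nabla^2G\in L^{n,1}$. Fix $q\in(n/2,n)$, so that $q^*=nq/(n-q)>n$, and let
$$H(z)=\sup_{s>0}\Big(s^{-n}\int_{B(z,s)}|\nabla^2G|^q\Big)^{1/q}.$$
This function is lower semicontinuous. The sublinear operator that defines it is bounded on $L^p$ for all $p>q$, by the maximal theorem. By the Marcinkiewicz interpolation theorem \cite[Chapter V, Section 3]{SW}, it is bounded on $L^{n,1}$, so $H\in L^{n,1}$. For any measurable set $S$, we have $\int_S|\zeta-z|^{1-n}\diff\zeta\leq C|S|^{1/n}$. Applying this to the superlevel sets of $H$ gives
$$\sup_z\int_{\R^n}H(\zeta)|\zeta-z|^{1-n}\diff\zeta\leq C\|H\|_{n,1}<\infty.$$

Apply the Sobolev--Poincar\'e inequality to $\nabla G$ on the balls $B(z,2^{-j}s)$, $j\geq0$. The averages of $\nabla G$ over these balls tend to $\nabla G(z)$, so summing over $j$ yields
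$$\Big(s^{-n}\int_{B(z,s)}|\nabla G-\nabla G(z)|^{q^*}\Big)^{1/q^*}\leq CsH(z).$$
Let $s=|y-z|$ and $h=CH$, with $C$ large. Using this estimate on the balls $B(y,s)\subseteq B(z,2s)$ gives \eqref{eq:B}. Morrey's inequality for $\zeta\mapsto G(\zeta)-\nabla G(z)\zeta$ on $B(z,s)$ gives \eqref{eq:C}.

Finally, dilate the chart, replacing $G(z)$ by $G(\lambda z)$ and $h(z)$ by $\lambda^2h(\lambda z)$. This preserves \eqref{eq:B} and \eqref{eq:C}, and multiplies the suprema of the last two quantities in \eqref{eq:A} by $\lambda$. It remains to take $\lambda$ small.
\end{proof}

We work in this chart from now on. By \eqref{eq:A} and \eqref{eq:B}, the Christoffel symbols of $G$ satisfy
\begin{equation}\label{eq:Gamma}
|\Gamma|\leq C\eps,\qquad|\Gamma(y)-\Gamma(z)|\leq C\big(h(y)+h(z)+\eps\big)|y-z|.
\end{equation}

\begin{definition}
A trajectory is a $C^2$ solution $\gamma:[0,1]\to\R^n$ of $\ddot\gamma=-\Gamma(\gamma)(\dot\gamma,\dot\gamma)$. Its cost is $\int_0^1h(\gamma)|\dot\gamma|\diff t$, and constant trajectories have cost $0$. A trajectory is good if $|\dot\gamma|\leq10$ and its cost is at most $2\eps$.
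\end{definition}

Along a trajectory, $G(\dot\gamma,\dot\gamma)$ is constant, so $|\dot\gamma|$ varies by a factor of at most $1+C\eps$.

\begin{lemma}\label{lem:good}
\begin{enumerate}[(i)]
\item If $\gamma$ and $\eta$ are good trajectories, then $w=\gamma-\eta$ satisfies
$$\int_0^1|\ddot w|\diff t\leq C\eps\Big(|w(0)|+\min\big(|\dot w(0)|,|w(1)|\big)\Big).$$
\item A good trajectory that starts in $B_{10}$ is a geodesic of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At a time when $|\dot\eta|\leq|\dot\gamma|$, write
$$-\ddot w=\Gamma(\gamma)(\dot\gamma+\dot\eta,\dot w)+\big(\Gamma(\gamma)-\Gamma(\eta)\big)(\dot\eta,\dot\eta),$$
and exchange the roles of $\gamma$ and $\eta$ at other times. By \eqref{eq:Gamma},
$$|\ddot w|\leq C\eps|\dot w|+C\big(h(\gamma)|\dot\gamma|+h(\eta)|\dot\eta|+\eps\big)|w|.$$
Hence $W=\int_0^1|\ddot w|\diff t$ is at most $C\eps(\|w\|_\infty+\|\dot w\|_\infty)$. Moreover,
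$$\|w\|_\infty\leq|w(0)|+\|\dot w\|_\infty,\qquad\|\dot w\|_\infty\leq\min\big(|\dot w(0)|,|w(1)-w(0)|\big)+W.$$
The result follows by absorbing the term $C\eps W$.

(ii) Let $\gamma$ be good and let $w$ be any Lipschitz path with $w(0)=w(1)=0$. By \eqref{eq:A} and \eqref{eq:C},
\begin{align*}
G(\gamma+w)(\dot\gamma+\dot w,\dot\gamma+\dot w)\geq{}&G(\gamma)(\dot\gamma,\dot\gamma)+\Big[\big(\nabla G(\gamma)w\big)(\dot\gamma,\dot\gamma)+2G(\gamma)(\dot\gamma,\dot w)\Big]\\
&+(1-\eps)|\dot w|^2-h(\gamma)|\dot\gamma|^2|w|^2-2\eps|\dot\gamma||w||\dot w|.
\end{align*}
The bracket has integral zero, by the geodesic equation. Since $\|w\|_\infty^2\leq\int_0^1|\dot w|^2\diff t$, the last line has integral at least $(1-C\eps)\int_0^1|\dot w|^2\diff t\geq0$. So $\gamma$ minimizes energy, and hence length, in $(\R^n,G)$. If it starts in $B_{10}$, it stays in $B_{20}$, and any competitor in $M$ that leaves $B_{100}$ is longer.
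\end{proof}

For $x\in\R^n$, let $\Omega_x$ be the set of $v\in B_5$ for which there is a trajectory $\gamma$ of cost at most $\eps$ with $\gamma(0)=x$ and $\dot\gamma(0)=v$. Such a trajectory is good, so it is unique by Lemma~\ref{lem:good}(i), and we set $e_x(v)=\gamma(1)$. For $t\in[0,1]$, we have $tv\in\Omega_x$ and $e_x(tv)=\gamma(t)$. By Lemma~\ref{lem:good}(i) again, $e_x(v)$ is continuous in $(x,v)$, and
\begin{equation}\label{eq:exp}
|e_x(v)-e_x(v')-(v-v')|\leq C\eps|v-v'|\qquad\text{for all }v,v'\in\Omega_x.
\end{equation}
The set $\{(x,v):v\in\Omega_x\}$ is closed. Indeed, trajectories with convergent initial data have a subsequence that converges in $C^1$ to a trajectory, and the cost is lower semicontinuous by Fatou's lemma.

\begin{lemma}\label{lem:most}
For every $x\in\R^n$ and $0<s\leq5$, we have $|B_s\setminus\Omega_x|\leq C\eps s^n$.
\end{lemma}

\begin{proof}
Since $\Omega_x$ is star-shaped, it suffices to treat $s=5$. Assume first that $G$ and $h$ are smooth. For a unit vector $\theta$, let $\tau(\theta)=\max\{t:t\theta\in\Omega_x\}$. If $\tau(\theta)<5$, then by continuity the trajectory with initial velocity $\tau(\theta)\theta$ has cost exactly $\eps$. Hence $\int_0^{\tau(\theta)}h(e_x(t\theta))\diff t\geq\eps/2$. Integrate over $\theta$ for the surface measure $\mu$ of the sphere, and change variables by the map $e_x$, which is $2$-bi-Lipschitz on $\Omega_x$ by \eqref{eq:exp}. Using \eqref{eq:A}, we obtain
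$$\frac\eps2\,\mu\{\tau<5\}\leq\int_{\Omega_x}h(e_x(v))|v|^{1-n}\diff v\leq C\int_{\R^n}h(\zeta)|\zeta-x|^{1-n}\diff\zeta\leq C\eps^2.$$
Therefore $|B_5\setminus\Omega_x|\leq C\eps$.

In general, let $G_j$ and $h_j$ be the convolutions of $G$ and $h$ with a smooth probability density supported in $B_{1/j}$. They satisfy \eqref{eq:A} and \eqref{eq:B}, which is all that Lemma~\ref{lem:good}(i) uses. So the corresponding sets $\Omega_x^j$ satisfy $|B_5\setminus\Omega_x^j|\leq C\eps$. Suppose that $v$ belongs to infinitely many of them. Since $G_j\to G$ in $C^1_{\loc}$, a subsequence of the associated trajectories converges in $C^1$ to a trajectory of $G$. Lower semicontinuity of $h$ gives $\liminf h_j(z_j)\geq h(z)$ whenever $z_j\to z$. By Fatou's lemma, the limit has cost at most $\eps$, so $v\in\Omega_x$. Hence $|B_5\setminus\Omega_x|\leq\liminf_j|B_5\setminus\Omega^j_x|\leq C\eps$.
\end{proof}

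We will use the following elementary fact.

\begin{itemize}
\item[($*$)] Let $S\subseteq B(x,s)$ be compact, with $|B(x,s)\setminus S|\leq C\eps s^n$. Let $\Phi:S\to\R^n$ be such that $\Phi-\mathrm{id}$ is $C\eps$-Lipschitz and bounded by $C\eps s$. Then $|B(x,s)\setminus\Phi(S)|\leq C\eps s^n$, with a larger constant.
\end{itemize}
Indeed, $\Phi(S)$ lies in $B(x,(1+C\eps)s)$ and has measure at least $(1-C\eps)^n|S|$. In view of \eqref{eq:exp} and Lemma~\ref{lem:most}, this gives, for all $x$, $0<s\leq5$ and $0<t\leq1$,
\begin{equation}\label{eq:fill}
\big|B(x,ts)\setminus e_x\big(t(\Omega_x\cap B_s)\big)\big|\leq C\eps(ts)^n.
\end{equation}

The next lemma turns such estimates in measure into inclusions.

\begin{lemma}\label{lem:steinhaus}
There is $c>0$, depending only on $n$, with the following property. Let $x\in B_1$ and $0<s\leq1$. If a geodesically convex set $K\subseteq M$ contains a compact set $S$ with $|B(x,s)\setminus S|\leq cs^n$, then $K$ contains $B(x,s/2)$.
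\end{lemma}

\begin{proof}
Let $y\in B(x,s/2)$. By \eqref{eq:exp}, $e_y$ maps $\Omega_y\cap B_{s/4}$ into $B(x,s)$ and has a $2$-Lipschitz inverse. By Lemma~\ref{lem:most}, the set $V=\{v\in\Omega_y\cap B_{s/4}:e_y(v)\in S\}$ satisfies
$$|B_{s/4}\setminus V|\leq(C\eps+2^nc)s^n<\tfrac12|B_{s/4}|$$
if $c$ and $\eps$ are small. So there is $v$ such that both $v$ and $-v$ belong to $V$. The two halves of the path $t\mapsto e_y((2t-1)v)$ have the same velocity at $t=1/2$, and each has cost at most $\eps$. This path is thus a good trajectory, hence a geodesic by Lemma~\ref{lem:good}(ii). It joins two points of $K$ and passes through $y$.
\end{proof}

We can now adapt the iterated simplices of \cite[Lemma 1]{BP}. We choose their vertices at random and keep only those iterated barycenters that are reached by good trajectories.

\begin{lemma}\label{lem:simplex}
There are $a\in(0,1/2]$, depending only on $n$, and points $p_0,\ldots,p_n\in B_2$ whose convex hull in $M$ contains $B_{a/2}$.
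\end{lemma}

\begin{proof}
Let $p_0^*,\ldots,p_n^*$ be the vertices of a regular simplex inscribed in the unit sphere. Choose $a\in(0,1/2]$ so small that every $p=(p_0,\ldots,p_n)$ in $P=\prod_kB(p_k^*,a)$ is affinely independent, and that the barycentric coordinates $\lambda_0,\ldots,\lambda_n$ of any $z\in B_a$ relative to $p$ are at least $1/(2n+2)$. For $t\in[0,1]^n$, the Euclidean iterated barycenters are $F_0=p_0$ and $F_k=(1-t_k)F_{k-1}+t_kp_k$. Setting $t_k(z)=\lambda_k/(\lambda_0+\ldots+\lambda_k)$, we get a $C$-Lipschitz map $z\mapsto t(z)$ on $B_a$ with $F_n(t(z))=z$.

Call a pair $(x,y)$ good if $y\in e_x(\Omega_x)$, and let $\gamma_{x,y}$ be the corresponding trajectory. Good pairs form a closed set. By Lemma~\ref{lem:good}(i) and the bound $|\ddot\gamma_{x,y}|\leq C\eps$, the map
$$R(x,y,s)=\gamma_{x,y}(s)-(1-s)x-sy,$$
defined for good pairs and $s\in[0,1]$, is $C\eps$-Lipschitz and bounded by $C\eps$.

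For $(p,t)\in P\times[0,1]^n$, set $b_0=p_0$ and $b_k=\gamma_{b_{k-1},p_k}(t_k)$, as long as the pairs $(b_{k-1},p_k)$ are good. Then
\begin{equation}\label{eq:rec}
b_k-F_k=(1-t_k)(b_{k-1}-F_{k-1})+R(b_{k-1},p_k,t_k).
\end{equation}
In particular, $|b_k-F_k|\leq C\eps$ and $b_k\in B_2$. The set of $(p,t)$ for which $b_k$ is defined is compact, by induction on $k$. Fix $t$ and $p_0,\ldots,p_{k-1}$ such that $b_{k-1}$ is defined. By \eqref{eq:fill}, applied at the point $b_{k-1}$, the values of $p_k$ for which $b_k$ is not defined form a set of measure at most $C\eps$. By Fubini's theorem, there is $p\in P$ such that $b_n$ is defined for all $t$ in a compact set $T$ with $|[0,1]^n\setminus T|\leq C\eps$. We fix this $p$.

By \eqref{eq:rec} and induction, $b_n-F_n$ is $C\eps$-Lipschitz on $T$. Let $S=\{z\in B_a:t(z)\in T\}$ and $\Phi(z)=b_n(t(z))$ for $z\in S$. The set $B_a\setminus S$ is contained in $F_n([0,1]^n\setminus T)$, so it has measure at most $C\eps$. Also, $\Phi(z)-z=(b_n-F_n)(t(z))$ is $C\eps$-Lipschitz and bounded by $C\eps$. Since $a$ depends only on $n$, ($*$) gives $|B_a\setminus\Phi(S)|\leq C\eps a^n$. By Lemma~\ref{lem:good}(ii), $\Phi(S)$ lies in the convex hull of $p_0,\ldots,p_n$. We conclude by Lemma~\ref{lem:steinhaus}.
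\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
The first statement follows from Lemmas~\ref{lem:chart} and~\ref{lem:simplex}. Let $f$ be geodesically convex, let $x_0$ be interior to its domain, and take $U$ inside that domain. Then $f\leq m$ on $B_{a/2}$, where $m=\max_kf(p_k)<\infty$.

The usual passage from an upper bound to a Lipschitz bound relies on extending geodesics, so we use Lemma~\ref{lem:steinhaus} instead. Let $x\in B_{a/8}$ and $0<t\leq1$. For $v\in\Omega_x\cap B_{a/8}$, we have $e_x(v)\in B_{a/2}$, so $e_x(tv)$ belongs to the geodesically convex set
$$K=\{y\in M:\ f(y)\leq f(x)+t(m-f(x))\}.$$
By \eqref{eq:fill} and Lemma~\ref{lem:steinhaus}, $K$ contains $B(x,ta/16)$. Since $t$ is arbitrary,
$$f(y)-f(x)\leq\frac{16}a\,|y-x|\,\big(m-f(x)\big)\qquad\text{whenever }|y-x|\leq a/16.$$
For $x\in B_{a/32}$, taking $y=0$ shows that $m-f(x)\leq2(m-f(0))$. Hence $f$ is Lipschitz on $B_{a/32}$, with constant $32(m-f(0))/a$ for the Euclidean distance. On this ball, the Euclidean and Riemannian distances are comparable, which completes the proof.
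\end{proof}

\end{document}
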